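# Outlier-Robust Tensor PCA Needs a Number of Samples Exponential in the Rank in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Outlier-robust tensor PCA (OR-TPCA) is a convex program that separates a low-rank tensor from corrupted lateral slices. Its recovery guarantee allows nearly linear rank, but places incoherence and unambiguity conditions on tensors built from the optimizer. We determine what holds when the conditions are placed on the ground truth. Suppose that a fixed fraction $\gamma$ of the slices is corrupted, at uniformly random positions. Suppose also that the unambiguity parameter and the coherence of each Fourier slice are bounded, while singular values and outlier magnitudes are arbitrary. For large tubal rank $r$ and tube length $n_3$, the worst-case number of slices needed for exact recovery is then, up to constant factors,

$$r\rho^{2r}+n_3r^2\rho^{r},$$

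where $\rho=\rho(\gamma)>1$ is an explicit conformal invariant of an ellipse. The lower bound uses ill-conditioned tensors and holds for all regularization parameters at once. Thus the rank that can be guaranteed is only logarithmic in the number $n$ of slices, even for matrices. For fast OR-TPCA, with seeds of size $o(n/r)$ and tubes at most exponentially long in $r$, the worst-case threshold for the seed size is of order $r\rho^{2r}$.

## 1. Introduction

Let $X=L_0+E_0\in\mathbb R^{n_1\times n\times n_3}$, where $L_0$ has tubal rank $r$ and $E_0$ is supported on a set $\Theta$ of lateral slices. To find $\Theta$ and the column space of $L_0$, Zhou and Feng [1] proposed the program

$$\min_{L,E}\ \|L\|_*+\lambda\|E\|_{2,1}\quad\text{s.t.}\quad X=L+E. \tag{1}$$

Their first theorem allows a constant fraction of randomly placed outliers and rank of order $n/(\mu_1\log\max(n_1,n))$, where $\mu_1$ measures coherence. Their second says that it suffices to solve (1) on a random seed of about $\mu_1r\log\max(n_1,n)$ slices.

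Both theorems require an incoherent low-rank part and well-spread outlier directions. However, these requirements concern a decomposition obtained from the *solution* of (1). The natural improvement is to impose them on $(L_0,E_0)$. For entrywise corruption such a guarantee exists, and it holds for all singular values and error magnitudes [6]. We show that for (1) this change costs exponentially many samples, and we find the exact base:

$$\rho(\gamma)=\prod_{m=1,3,5,\dots}\coth^4\!\Big(\frac{m\pi^2}{4\operatorname{artanh}\sqrt\gamma}\Big). \tag{2}$$

For example, $\rho(0.5)\approx1.03$ and $\rho(0.9)\approx1.70$.

When $n_3=1$, program (1) is Outlier Pursuit. Xu *et al.* [2] proved recovery from arbitrary outliers, with an outlier fraction of order $1/r$ at bounded coherence. Zhang *et al.* [3] reached a constant fraction at rank $O(n/\log n)$ using conditions on the optimizer, and such conditions recur in [4, 5]. The closest negative evidence we know is Example 1 of [4]. It reports failure on an incoherent matrix of rank $n/10$ with parallel outliers. Our matrix example has logarithmic rank and mutually orthogonal outliers, and it provably defeats every $\lambda$.

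Our proofs use several existing ideas. The restricted problem in the upper bound is the oracle problem of [2]. Estimating an inverse through a Blaschke product, with Toeplitz extremizers, is a known method for contractions [8], and we combine it with the Crouzeix–Palencia theorem [7]. The construction was suggested by the unboundedness of triangular truncation [10] and by the dilation theorem for ellipses [9, Theorem 5.4].

In the model described in the abstract, our contributions are these:

1) We determine the worst-case sample complexity of OR-TPCA up to a constant factor. One of its two terms comes from outliers whose departure from the column space is concentrated in one frequency. It matters only for long tubes.
2) We obtain the sharp rank threshold. For $n_3=n^a$ with $0\le a<1$, it is asymptotic to $\min(\frac12,1-a)\log n/\log\rho$.
3) We give matching exponential bounds on the seed size of fast OR-TPCA.

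## 2. Notations and Preliminaries

### 2.1. Notations

Fix $\gamma\in(0,1)$. Constants $c,C>0$, and those implicit in the proofs, depend only on $\gamma$.

| Symbol | Meaning |
|---|---|
| $A^\omega$ | Frontal slice $\omega\in\mathbb Z_{n_3}$ of the DFT of $A$ along its tubes |
| $A_j$ | Lateral slice $j$ of a tensor, or column $j$ of a matrix |
| $\lvert A_j\rvert$ | Frobenius norm of the slice, equal to $(\operatorname{avg}_\omega\lVert A^\omega_j\rVert^2)^{1/2}$ |
| $\lVert A\rVert_*$, $\lVert A\rVert$ | $\operatorname{avg}_\omega\lVert A^\omega\rVert_*$ and $\max_\omega\lVert A^\omega\rVert$ |
| $\lVert A\rVert_{2,1}$ | $\sum_j\lvert A_j\rvert$ |
| $A_\Theta$, $A_c$ | Restrictions to $\Theta$ and to its complement (the clean slices) |
| $\mathcal B(A)$ | $A$ with every nonzero slice scaled to norm one |
| $U$, $P_U$ | The column space $(\operatorname{range}L_0^\omega)_\omega$ and the projection onto it |
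| $Y$ | $X-P_UX=E_0-P_UE_0$ |
| $\rho$, $k$, $\xi$ | $\rho(\gamma)$, $1/\rho$ and $\sqrt{1-\gamma}$ |

The tubal rank is $\max_\omega\dim U^\omega$. The *leverage scores* of a matrix are the diagonal entries of the projector onto its row space.

### 2.2. Preliminaries

**Optimality conditions.** Let $(L,E)$ be feasible, with $L$ having column space $U$. In orthonormal coordinates on $U^\omega$, write the polar decomposition $L^\omega=S^\omega R^\omega$, where $S^\omega\succ0$ and $R^\omega$ has orthonormal rows. Put $d_j=|E_j|/\lambda$ and $D=\operatorname{diag}(d_j)$.

By the standard subdifferential formulas, $(L,E)$ minimizes (1) if and only if there is a real tensor $W$ with $P_UW=0$ such that, at every frequency,

$$SR+RD=P_UX,\qquad WD=Y,\qquad WR^*=0,\qquad \|W\|\le1, \tag{3}$$

and such that

$$|R_j|^2+|W_j|^2\le\lambda^2\ \text{ for all }j,\quad\text{with equality if }d_j>0. \tag{4}$$

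**Crouzeix–Palencia theorem** [7]. If $\varphi$ is holomorphic near the numerical range $\{x^*Jx:\|x\|=1\}$ of a matrix $J$, then $\|\varphi(J)\|$ is at most $1+\sqrt2$ times the maximum of $|\varphi|$ on that range.

**Matrix Chernoff bound** [11, 12]. Consider a sum of positive semidefinite $r\times r$ matrices of norm at most $b$, either independent or sampled without replacement, and let $0<\eta\le1$. If its mean is $\preceq mI$, then the sum is $\preceq(1+\eta)mI$ except with probability $re^{-\eta^2m/(3b)}$. The same holds with $\succeq$ and $1-\eta$.

## 3. The Sample Complexity of OR-TPCA

### 3.1. Formulation

Let $\mu,\beta\ge1$. In an *$(r,\mu,\beta)$-instance*, $L_0$ is fixed and $\Theta$ is uniform among sets of size $\lfloor\gamma n\rfloor$. The tensor $E_0$ has support $\Theta$ and may depend on $\Theta$. We impose two conditions.

**Incoherence of the clean tensor.** Every $L_0^\omega$ has rank at most $r$ and leverage scores at most $\mu r/n$.

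**Unambiguity of the outliers.** We have $\|\mathcal B(E_0)\|\le\beta$, and $Y_j\ne0$ for every $j\in\Theta$.

As in the synthetic model of [1], $L_0$ need not vanish on $\Theta$. If $r$ is the tubal rank, the first condition holds with $\mu=\mu_1$, the parameter of [1]. One always has $\mu_1\ge n_3$. The value of $\beta$ allowed in [1] is $\sqrt{\log n}/4$.

We call a minimizer *exact* if $L$ has column space $U$ and $E$ has support $\Theta$.

### 3.2. Main Results

**Theorem 1.** *There are $c,C,\mu_0>0$, depending only on $\gamma$, with the following properties.*

*(a) Suppose that*

$$n\ \ge\ C\mu\beta^2\big(r\rho^{2r}+n_3r^2\rho^r\big).$$

*Then, for every $(r,\mu,\beta)$-instance, program (1) with $\lambda^2=2\mu r/((1-\gamma)n)$ has a unique minimizer, and it is exact, with probability at least $1-rn_3e^{-cn/(\mu r^3)}$.*

*(b) Suppose that $r$ is large and*

$$4r^2\ \le\ n\ \le\ c\big(r\rho^{2r}+n_3r^2\rho^r\big).$$

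*Then there is an $(r,\mu_0,2)$-instance with $n_1=2n$ for which, with probability $1-o(1)$ as $r\to\infty$, no minimizer of (1) has column space $U$, for any $\lambda>0$. The corruption that each slice receives if selected is fixed before $\Theta$ is drawn.*

The class of instances grows with $r$, so solving the two inequalities for $r$ gives the rank threshold.

**Corollary 1.** *Fix $\mu\ge\mu_0$ and $\beta\ge2$, and let $n\to\infty$. Let $r_*$ be the threshold rank up to which every $(r,\mu,\beta)$-instance is recovered exactly, for some $\lambda$, with probability $1-o(1)$. If $n_3$ is bounded, then*

$$r_*=\frac{\log n-\log\log n}{2\log\rho}+O(1).$$

*If $n_3=n^{a+o(1)}$ with $0\le a<1$, then $r_*=\big(\min(\frac12,1-a)+o(1)\big)\log n/\log\rho$.*

Our examples have $\mu_1\le\mu_0n_3$, within a constant of the minimum, and their clean slices span $U$ with high probability. For small $\gamma$ and $r$ just above $r_*$, the ground truth therefore meets every condition of [1, Theorem 1]. This does not contradict that theorem, but it shows that the theorem's reference to the optimizer cannot be removed.

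The cause of failure is visible in (3). The program shrinks the $U$-component of a corrupted slice by $S(S+d_j)^{-1}$. When the singular values and outlier magnitudes interlace over many scales, this acts as a triangular truncation. The truncation can make the smallest singular value of $R_c$ as small as order $\rho^{-r}$, and the constraint $WR^*=0$ then forces $W$ to be large.

## 4. The Seed Size of Fast OR-TPCA

### 4.1. Sketch of the Algorithm

The fast algorithm of [1] keeps each slice independently with probability $s/n$ and solves (1) on the resulting seed. It projects every other slice onto the column space found, and flags those with a nonzero residual. Its output therefore has the same column space as the seed solution. If that space is $U$ and the seed's outliers are identified, the whole output is exact.

### 4.2. Matching Bounds

**Theorem 2.** *There are $c,C,\mu_0>0$, depending only on $\gamma$, with the following properties.*

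*(a) Let $C\mu\beta^2r\rho^{2r}\le s\le n$. On every $(r,\mu,\beta)$-instance, fast OR-TPCA with $\lambda^2=2\mu r/((1-\gamma)s)$ is exact with probability at least*

$$1-2\beta^2rs/n-3rn_3e^{-cs/(\mu r^3)}.$$

*(b) For large $r$, any $n\ge4r^2$ and any $n_3$, there is an $(r,\mu_0,1)$-instance such that the following holds for each $s$ with*

$$r^{3/2}\le s\le\min(n,\ cr\rho^{2r}).$$

*With probability $1-o(1)$ as $r\to\infty$, fast OR-TPCA returns a wrong column space for every $\lambda>0$.*

For instance, take $n_3=1$ and let $n$ be a large constant multiple of $r\rho^{2r}$. The full program then succeeds. The seed bound of [1] is of order $r^2$, yet every seed size from $r^{3/2}$ up to a constant fraction of $n$ fails.

Long tubes can reverse the comparison. Let $n_3=e^{O(r)}$ and $r^2\rho^{2r}\ll n\le cn_3r^2\rho^r$. On the instance of Theorem 1(b), the full program fails for every $\lambda$, while the fast algorithm succeeds. The seed misses the few outliers responsible for the second term.

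## 5. Conclusions

With conditions on the ground truth alone, a constant outlier fraction limits OR-TPCA to logarithmic rank, with a constant given by (2). This is a worst-case statement about exact recovery by program (1), and it does not apply to other algorithms.

Our examples have Fourier slices with condition number $n^{O(r)}$, and $\rho$ is very close to 1 for small $\gamma$. The results are therefore compatible with the successful experiments in [1]. Remark 1 below shows that some ill-conditioning is necessary for the exponential factors. We leave open whether condition number $e^{O(r)}$ is enough.

---

# Supplementary Material

## A. The Ellipse

Let $\Omega_\gamma=\{z:|z|+|z-1|<1/\xi\}$. Let $f$ map the unit disc conformally onto $\Omega_\gamma$, with $f(0)=1$ and $f'(0)>0$. By symmetry, $f$ has real Taylor coefficients and is increasing on $(-1,1)$. Since the boundary is analytic, $f$ extends univalently to a neighborhood of the closed disc.

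**Lemma 1.** *The zero of $f$ is $-k=-1/\rho$.*

*Proof.* Put $b=\operatorname{artanh}\sqrt\gamma$, so that $\cosh b=1/\xi$. For $z=(1+\cos w)/2$ we have $|z|+|z-1|=\cosh(\operatorname{Im}w)$. On the strip $|\operatorname{Im}w|\le b$, consider

$$f^{-1}\Big(\frac{1+\cos w}2\Big)\qquad\text{and}\qquad\prod_{m\in\mathbb Z}\tanh^2\frac{\pi(w-2\pi m)}{4b}.$$

Both functions are holomorphic, $2\pi$-periodic and unimodular on the boundary. Both have double zeros on $2\pi\mathbb Z$ and no others. The maximum principle, applied to their quotient and its inverse, shows that their moduli agree. Evaluating at $w=\pi$ gives $|f^{-1}(0)|=1/\rho$, and monotonicity gives the sign. ∎

**Lemma 2.** *If an $m\times m$ matrix $J$ has numerical range in $\Omega_\gamma$ and spectrum in $[1,\infty)$, then $\|J^{-1}\|\le20\rho^m/\gamma$.*

*Proof.* Write the eigenvalues, with multiplicity, as $f(x_i)$ with $x_i\in[0,1)$. Put

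$$b(z)=\prod_i\frac{f^{-1}(z)-x_i}{1-x_if^{-1}(z)}.$$

Then $|b|\le1$, and $b(J)=0$ by the Cayley–Hamilton theorem. Also

$$|b(0)|=\prod_i\frac{k+x_i}{1+kx_i}\ge k^m.$$

The holomorphic function $\varphi(z)=(1-b(z)/b(0))/z$ satisfies $\varphi(J)=J^{-1}$. On $\partial\Omega_\gamma$ we have $|z|\ge(1/\xi-1)/2\ge\gamma/4$, so $|\varphi|\le8\rho^m/\gamma$ throughout $\Omega_\gamma$. Apply the Crouzeix–Palencia theorem. ∎

## B. Proofs of the Upper Bounds

Put $\eta=(1-\gamma)/(16r)$, $\gamma_1=\gamma+4\eta$, $\gamma_2=\gamma+8\eta$ and $\xi_i=\sqrt{1-\gamma_i}$. Since (2) is smooth in $\gamma$, we have $\rho(\gamma_2)^r\le C\rho^r$.

We treat separately the outliers that lie close to $U$:

$$\Theta'=\{j\in\Theta:\ |Y_j|<|E_{0,j}|/\sqrt2\}.$$

Since $|\Theta'|/2\le\|P_U\mathcal B(E_0)\|_F^2\le r\beta^2$, we have

$$|\Theta'|\le2\beta^2r. \tag{5}$$

Let the rows of $V^\omega$ be an orthonormal basis of the row space of $L_0^\omega$. The next statement is deterministic.

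**Proposition 1.** *Suppose that $E_0$ satisfies the unambiguity condition. Suppose that every $L_0^\omega$ has rank at most $r$ and leverage scores at most $\ell$, and that $\|V_\Theta^\omega\|^2\le\gamma_1$. If*

$$\lambda^2>\ell/\xi_1^2\qquad\text{and}\qquad\nu:=\lambda\beta+n_3|\Theta'|\lambda^2\le c\rho^{-r}$$

*for a sufficiently small $c$, then (1) has a unique minimizer, and it is exact.*

*Proof.* **Step 1: the restricted problem.** Add to (1) the constraints $P_UL=L$ and $\operatorname{supp}E\subseteq\Theta$. Because $Y_j\neq0$ on $\Theta$, the restricted problem is strictly convex. It has a unique minimizer $(L,E)$, and $E$ has support $\Theta$.

Since $V_cV_c^*\succeq\xi_1^2I$, every feasible $L$ has column space $U$. The objective is therefore differentiable on the feasible set, and stationarity gives $SR+RD=P_UX$. For $j\in\Theta$ put $W_j=Y_j/d_j$. Then (4) holds with equality on $\Theta$. It remains to choose $W_c$.

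Fix a frequency with $U^\omega\ne0$ and suppress $\omega$. For $j\in\Theta\setminus\Theta'$ we have $d_j\ge|Y_j|/\lambda\ge|E_{0,j}|/(\sqrt2\lambda)$. Together with (4), this gives two estimates:

- The matrix with columns $E_{0,j}/d_j$, for $j\in\Theta\setminus\Theta'$, has norm at most $\sqrt2\lambda\beta$.
- For $j\in\Theta'$, the columns $R_j$ and $W_j$ have norm at most $\lambda\sqrt{n_3}$.

**Step 2: a numerical range.** Let $G=S^{-1}L_0$, so that $G_c=R_c$. The rows of $G$ lie in the row space of $V$. Hence, for every $x$,

$$\|G^*x\|\le\|R_c^*x\|/\xi_1,\qquad\|G_\Theta^*x\|\le\sqrt{\gamma_1}\,\|R_c^*x\|/\xi_1. \tag{6}$$

In particular $\|G\|\le1/\xi_1$, and each column of $G$ has norm at most $\sqrt\ell/\xi_1<\lambda$.

Set $J_0=GR^*$. For a unit vector $x$ let $y=\|R_c^*x\|^2>0$, so that $\|R_\Theta^*x\|^2=1-y$. By (6),

$$z:=x^*J_0x=y+\zeta,\qquad|\zeta|^2\le\gamma_1y(1-y)/\xi_1^2.$$

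If $y=1$, then $z=1$. Otherwise Cauchy–Schwarz gives

$$(|z|+|1-z|)^2\le\frac{|z|^2}{y}+\frac{|1-z|^2}{1-y}=1+\frac{|\zeta|^2}{y(1-y)}\le\frac1{\xi_1^2}.$$

Thus the numerical range of $J_0$ lies in $\overline{\Omega}_{\gamma_1}$.

**Step 3: a spectrum.** For $j\in\Theta\setminus\Theta'$ put $F_j=P_UE_{0,j}/d_j$ and $\tilde R_j=R_j-F_j$. Stationarity says that $G_j-R_j=d_jS^{-1}\tilde R_j$. Define

$$J=I+S^{-1}\sum_{j\in\Theta\setminus\Theta'}d_j\tilde R_j\tilde R_j^*.$$

The matrix $J-I$ is similar to a positive semidefinite matrix, so $J$ has spectrum in $[1,\infty)$. Since $J_0=I+(G-R)R^*$,

$$J_0-J=\sum_{j\in\Theta\setminus\Theta'}(G_j-R_j)F_j^*+\sum_{j\in\Theta'}(G_j-R_j)R_j^*.$$

The estimates above give $\|J_0-J\|\le C\nu$.

The gap $1/\xi_2-1/\xi_1$ is of order $1/r$. For small $c$, the numerical range of $J$ therefore lies in $\Omega_{\gamma_2}$, and Lemma 2 gives $\|J^{-1}\|\le C\rho^r$. Decreasing $c$ once more yields $\|J_0^{-1}\|\le2C\rho^r$. Since $\|J_0^*x\|\le\|G^*x\|$, (6) implies

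$$\sigma_{\min}(R_c)\ge c_1\rho^{-r}, \tag{7}$$

where $c_1>0$ does not depend on the choice of $c$.

**Step 4: the certificate.** Put

$$W_c=-W_\Theta R_\Theta^*(R_cR_c^*)^{-1}R_c,$$

and take $W_c=0$ at frequencies with $U^\omega=0$. This respects conjugate symmetry, so it defines a real tensor, and $WR^*=0$. Step 1 gives

$$\|W_\Theta\|\le\sqrt2\,\nu+\sqrt\nu,\qquad\|W_\Theta R_\Theta^*\|\le2\nu.$$

By (7), $\|W\|<1$ when $c$ is small.

Now $Q=R+W$ is a contraction at each frequency, and the rows of $Q_c$ lie in the row space of $V_c$. For $j\notin\Theta$, it follows that $\|Q_j^\omega\|^2$ is at most the $j$-th leverage score of $V_c$. That score is at most $\ell/\xi_1^2<\lambda^2$. So (3) and (4) hold, and $(L,E)$ minimizes (1).

Any minimizer $(L',E')$ satisfies $\langle Q,L'\rangle=\|L'\|_*$ and $\langle Q,E'\rangle=\lambda\|E'\|_{2,1}$. The two strict inequalities then force $P_UL'=L'$ and $\operatorname{supp}E'\subseteq\Theta$. Uniqueness follows from Step 1. ∎

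**Remark 1.** In Proposition 1, $\rho^r$ may be replaced by the largest condition number $\kappa$ of a Fourier slice of $L_0$, computed from its nonzero singular values. Indeed, let $x$ be a top unit eigenvector of $S$. Then $x^*Jx\ge1$, so for small $\nu$ we have $\frac12\le|x^*J_0x|\le\|L_0^\omega\|/\|S\|$. Hence $\sigma_{\min}(R_c)\ge\xi_1/(2\kappa)$, which replaces (7).

**Proof of Theorem 1(a).** By the matrix Chernoff bound, $\|V_\Theta^\omega\|^2\le\gamma+\eta$ for all $\omega$, with the stated probability. Take $\ell=\mu r/n$. Since $\xi_1^2\ge\frac34(1-\gamma)$, the first condition of Proposition 1 holds. The second follows from (5) and the lower bound on $n$. ∎

**Proof of Theorem 2(a).** Let $\Lambda$ be the seed. By (5), it misses $\Theta'$ except with probability at most $2\beta^2rs/n$. Apply the Chernoff bound to $\Theta$ as above, and then twice to $\Lambda$. Except with probability $3rn_3e^{-cs/(\mu r^3)}$, every frequency satisfies

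$$\tfrac ns V_\Lambda V_\Lambda^*\succeq(1-\eta)I,\qquad\tfrac ns\|V_{\Lambda\cap\Theta}\|^2\le\gamma+2\eta.$$

The seed's low-rank part then has column space $U$ and orthonormal row basis $(V_\Lambda V_\Lambda^*)^{-1/2}V_\Lambda$. Its leverage scores are at most $16\mu r/(15s)$. The outlier block of this basis has squared norm at most $(\gamma+2\eta)/(1-\eta)\le\gamma_1$. Proposition 1 applies to the seed with $\nu=\lambda\beta$. ∎

## C. Proofs of the Lower Bounds

Put $p=r-1$. Let $e_i$ denote the coordinate vectors, and let $P_i$ project onto the first $i$ coordinates.

### C.1. The Patterns

**Lemma 3.** *For $p\ge2$ there are $3p-1$ vectors $a_t\in\mathbb R^p$, with levels $v(t)\in\{0,\dots,p\}$, such that the following hold. Write*

$$\Gamma_i=\sum_t\big(1-\gamma\,\mathbf 1_{v(t)<i}\big)a_ta_t^{\mathsf T}.$$

*(i) $cI\preceq\sum_ta_ta_t^{\mathsf T}\preceq CI$.*

*(ii) $P_{i-1}\Gamma_i(ke_i+e_{i-1})=0$ for $2\le i\le p$.*

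*(iii) The vector $a_1$ has level 1, and its first entry is a nonzero number depending only on $\gamma$.*

*Proof.* The function $(f(z)-1)/z$ has no zero in the closed disc and is positive at 0. So there is a zero-free holomorphic function $\alpha$, with real coefficients, such that $z\alpha^2=\xi(f-1)/\gamma$. On the unit circle define

$$\psi=\bar\alpha+z\alpha/\xi,\qquad\phi=\bar\alpha+\xi z\alpha,\qquad h=\frac{\psi}{z+k}.$$

Since $\xi<1$ and $k<1$, the function $|h|$ is bounded above and below by positive constants.

Let $w=f-1$. Squaring the boundary equation $|1+w|=1/\xi-|w|$ gives $2\xi|w|+2\xi^2\operatorname{Re}w=\gamma$. Therefore

$$\psi\bar\phi=\frac{2\xi|w|+\xi^2\bar w+w}{\gamma}=w+1=f.$$

By Lemma 1, $h\bar\phi=f/(z+k)$ has no Fourier coefficients of negative index.

For the moment take $a_t=(\hat h(i-t))_{i=1}^p$, with level $t$, for every $t\in\mathbb Z$. Then (i) follows from Parseval's identity.

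For (ii), note that $ka_t(i)+a_t(i-1)=\hat\psi(i-t)$. Also, $\phi$ is obtained from $\psi$ by multiplying the coefficients of positive index by $1-\gamma$. Thus, for $l<i$,

$$e_l^{\mathsf T}\Gamma_i(ke_i+e_{i-1})=\sum_t\hat h(l-t)\,\hat\phi(i-t)=\widehat{h\bar\phi}(l-i)=0.$$

For (iii), expand $1/(z+k)=\sum_{m\ge1}(-k)^{m-1}z^{-m}$. This gives $a_1(1)=\hat h(0)=\alpha(-k)/\xi\ne0$.

Finally, write $\sum_{t\le0}a_ta_t^{\mathsf T}$ as a sum of $p$ outer products and give those vectors level 0. Do the same for $t\ge p$, with level $p$. This leaves $3p-1$ vectors and preserves (i)–(iii). ∎

### C.2. The Instance

Let $N=n/(3p)$, $\varepsilon=n^{-5}$ and $\Sigma=\operatorname{diag}(\varepsilon^2,\varepsilon^4,\dots,\varepsilon^{2p})$. Regard $\mathbb R^p$ as the first $p$ coordinates of $\mathbb R^{2n}$. The columns of the zero-frequency slice $L_0^0$ are of three kinds:

- For each pattern $t$, an *ordinary class* of $\lfloor N\rfloor$ columns equals $\Sigma a_t$ and has level $v(t)$.
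- There are $\lfloor(1-\gamma)N/4\rfloor$ *anchors*, equal to $e_r$, of level 0. They will force $\lambda$ to be large.
- All other columns are zero and have level 0. There are at least $p$ of them, since $n\ge4r^2$.

For $\omega\ne0$ put $L_0^\omega=T^2L_0^0$, where $T$ is sufficiently large in terms of $\gamma,r,n,n_3$. Each Fourier slice has rank $r$. Repeated columns have equal leverage scores, with sum at most one, so every score is at most $\mu_0r/n$.

If a slice $j$ of level $v$ falls in $\Theta$, it receives the corruption

$$E_{0,j}^\omega=\varepsilon^{2v+1}u_j\quad\text{for all }\omega,\qquad u_j=e_{r+1+j}.$$

This defines the *basic instance*, which has $\|\mathcal B(E_0)\|=1$.

For $n_3\ge2$ we also define an *extended instance*. Designate $p$ of the zero slices as *probes* and give them level 1. If the $i$-th probe falls in $\Theta$, it instead receives

$$E_{0,j}^0=\theta\sqrt N\,\varepsilon^2e_1+\sqrt{n_3}\,\varepsilon^3e_{r+1},\qquad E_{0,j}^\omega=Te_i\quad(\omega\ne0).$$

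Here $\theta^2=c_0\min(1/p,\,n_3/N)$ for a small constant $c_0$.

At nonzero frequencies, the columns of $\mathcal B(E_0)$ are orthogonal and have norm at most $\sqrt2$. At frequency zero, its probe columns tend to zero as $T\to\infty$. Hence $\|\mathcal B(E_0)\|\le2$ for large $T$.

Both instances are real tensors. In both, a corrupted slice of level $v$ has $|Y_j|=\varepsilon^{2v+1}$.

### C.3. A Necessary Condition

Let $X$ be one of these two tensors, with $N=n/(3p)$. To cover seeds, we also allow $X$ to consist of a subset of the slices of the basic instance, with any $N\in[\sqrt r/3,\ n/(3p)]$.

Put $\delta=N^{-1/4}$. Call $X$ *balanced* if:

- each ordinary class has $(1\pm\delta)N$ slices, of which $(1\pm\delta)(1-\gamma)N$ are clean;
- the number of anchors is between 1 and $(1-\gamma)N/3$.

**Proposition 2.** *Let $r$ be large and $X$ balanced. If, for some $\lambda$, a minimizer of (1) has column space $U$, then $N\ge c\rho^{2p}$. If also at least $\gamma p/2$ probes are corrupted, then $N\ge cp\,n_3\rho^p$.*

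*Proof.* Take $S,R,D,W$ from (3) and (4).

**Step 1: the size of $d_j$.** Any other minimizer $L'$ with column space $U$ satisfies $\langle R,L'\rangle=\|L'\|_*$, and so has the same polar factor $R$. Hence $R$ inherits the symmetries of $X$.

One symmetry negates the anchors together with the coordinate $e_r$ and the anchors' coordinates $u_j$. So at every frequency, the last row of $R$ is supported on the anchors and the other rows vanish there. It follows that $S=(P_UX-RD)R^*$ is block diagonal, with blocks of size $p$ and 1. The last row of $R$ is a unit vector, so (4) gives

$$\lambda^2\ge\frac3{(1-\gamma)N}.$$

Other symmetries permute the clean slices of an ordinary class. Their columns in the contraction $R^\omega$ are therefore equal, and each such slice $j'$ satisfies

$$|R_{j'}|^2\le\frac1{(1-\delta)(1-\gamma)N}\le\frac{\lambda^2}2.$$

If $d_{j'}$ were positive, (3) would give $W_{j'}=0$, contradicting equality in (4). So $d_{j'}=0$. A corrupted slice $j$ of the same class has $R_j=(S+d_j)^{-1}SR_{j'}$, and hence also $|R_j|^2\le\lambda^2/2$.

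From now on, matrices without a superscript refer to frequency zero, and we keep only the first $p$ rows of $R$ and the corresponding block of $S$. Put $\sigma_i=\sqrt N\varepsilon^{2i}$. Equation (3) becomes

$$SR+RD=\operatorname{diag}(\sigma)H. \tag{8}$$

Here $H_j=a_t/\sqrt N$ on class $t$, $H_j=\theta e_1$ on corrupted probes, and $H_j=0$ elsewhere. Whenever $H_j=0$, we also have $R_j=0$.

By balance and Lemma 3(i), $\|H\|\le C$ and $\sigma_{\min}(H_c)\ge c$. Set $K=S^{-1}\operatorname{diag}(\sigma)$. Then $R_c=KH_c$, so $\|K\|\le C$, independently of $c_0$.

Consider a corrupted probe $j$. At frequency zero, $\|R_j\|\le\|K\|\theta\le C\theta$. At other frequencies, the clean slices ensure that $\lambda_{\min}(S^\omega)\ge cT^2\sigma_p$ on the $p\times p$ block, so $\|R_j^\omega\|\le C/(T\sigma_p)$. For small $c_0$ and large $T$, the tensor slice therefore satisfies $|R_j|^2\le1/N\le\lambda^2/2$.

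Let $\tau_j$ be the norm of the tensor slice $W_j$. By (3) and (4), every corrupted ordinary slice or probe of level $v$ now satisfies

$$N^{-1/2}\le\tau_j\le1,\qquad d_j=\varepsilon^{2v+1}/\tau_j. \tag{9}$$

These bounds do not involve $\lambda$.

**Step 2: triangular truncation.** Multiplying (8) by $R^{\mathsf T}$ gives

$$S+RDR^{\mathsf T}=\operatorname{diag}(\sigma)HR^{\mathsf T}.$$

Hence $S_{ll}\le C\sigma_l$. The left side is symmetric, and so is $S^{-1}=K\operatorname{diag}(\sigma)^{-1}$. These two symmetries give

$$|(HR^{\mathsf T})_{li}|\le C\varepsilon^2,\qquad|K_{li}|\le C\varepsilon^2\qquad(l<i). \tag{10}$$

Let $j$ be as in (9), and put $\Pi_j=S(S+d_j)^{-1}$, so that $R_j=\Pi_jKH_j$. For $l\le v$,

$$\|(I-\Pi_j)e_l\|\le d_j\|S^{-1}e_l\|\le Cd_j/\sigma_l\le C\varepsilon.$$

For $l>v$,

$$\|\Pi_je_l\|^2\le e_l^{\mathsf T}\Pi_je_l\le S_{ll}/d_j\le C\sqrt N\varepsilon.$$

Since $p\sqrt N\le n$, it follows that $\|\Pi_j-P_v\|\le Cn^{-2}$.

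Let $K_0$ be the lower triangular part of $K$, including the diagonal. Let $v_j$ be the level of $j$ if $j$ is corrupted, and put $v_j=p$ otherwise. Using (10) and $\|KH\|_F\le C\sqrt p$, we obtain

$$\|R-R^\flat\|_F\le C/n,\qquad\text{where }R_j^\flat=P_{v_j}K_0H_j. \tag{11}$$

**Step 3: $K_0$ is nearly bidiagonal.** Let $g_i^{\mathsf T}$ be row $i$ of $K_0$. The rows of $R$ are unit vectors and $\|H\|,\|K\|\le C$, so (11) gives $c\le\|g_i\|\le C$. It also gives

$$HR^{\mathsf T}e_i=\Big(\sum_{j:\,v_j\ge i}H_jH_j^{\mathsf T}\Big)g_i+O(1/n).$$

For $i\ge2$ no probe contributes to this sum, and balance shows that the sum is $\Gamma_i+O(\delta)$ in operator norm. By (10), $\|P_{i-1}\Gamma_ig_i\|\le C\delta$.

Write

$$g_i=b_i(ke_i+e_{i-1})+x_i,\qquad x_i=P_{i-1}x_i.$$

Lemma 3(ii) gives $\|P_{i-1}\Gamma_ix_i\|\le C\delta$. Since $\Gamma_i\succeq cI$ and $\delta$ is small for large $r$,

$$\|x_i\|\le C\delta,\qquad|b_i|\ge c\qquad(2\le i\le p). \tag{12}$$

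For the first row, $g_1=K_{11}e_1$ with $|K_{11}|\ge c$.

**Step 4: amplification.** Let $u$ be a unit vector and put $w=W^{\mathsf T}u$. Then $\|w\|\le1$ and $Rw=0$. Suppose that $w$ vanishes on all corrupted slices whose level is not 1. Put

$$A=\sum_{j\in\Theta}w_jH_{1j},\qquad y=H_cw_c.$$

We claim that

$$|A|\le\max\big(n^{-3/4},\ C\rho^{-p}e^{C\delta p}\big). \tag{13}$$

By (11), $K_0y+K_{11}Ae_1=O(1/n)$. So $y_1=-A+O(1/n)$, and (12) gives

$$|ky_i+y_{i-1}|\le C\delta\|P_{i-1}y\|+C/n\qquad(2\le i\le p).$$

Assume $|A|\ge n^{-3/4}$. Since $\delta\ge n^{-1/4}$, we have $1/n\le2\delta|y_1|$. We show by induction that

$$|y_i|\ge(1-C\delta)\rho\,|y_{i-1}|\ge\sqrt\rho\,|y_{i-1}|.$$

Indeed, geometric growth up to index $i-1$ gives $\|P_{i-1}y\|\le|y_{i-1}|/\sqrt{1-k}$ and $|y_1|\le|y_{i-1}|$. Hence $|ky_i+y_{i-1}|\le C\delta|y_{i-1}|$, which is the next step. Since $|y_p|\le\|H\|\le C$, claim (13) follows.

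**Step 5: two choices of $u$.** The class of $a_1$ has $m\ge\gamma N/2$ corrupted slices. Take $u=m^{-1/2}\sum u_j$, summed over them. Then $w_j=\tau_j/\sqrt m$ on these slices, and $w$ vanishes on the rest of $\Theta$. By (9) and Lemma 3(iii),

$$|A|\ge cN^{-1/2}>n^{-3/4}.$$

So (13) gives $N\ge c\rho^{2p}e^{-2C\delta p}$. As $\delta\to0$ when $r\to\infty$, this first yields $N\ge\rho^p$ for large $r$. Then $\delta p\le1$, and therefore $N\ge c\rho^{2p}$. In particular, the right side of (13) is at most $C\rho^{-p}$.

Now suppose that $m'\ge\gamma p/2$ probes are corrupted, and take $u=e_{r+1}$. Then $w_j=\tau_j\sqrt{n_3}\ge\sqrt{n_3/N}$ on these probes, and $w$ vanishes on the rest of $\Theta$. From $\|w\|\le1$ we get $n_3/N\le2/(\gamma p)$, so $\theta\ge c\sqrt{n_3/N}$. Consequently

$$C\rho^{-p}\ \ge\ A\ \ge\ m'\theta\sqrt{n_3/N}\ \ge\ c\,p\,n_3/N.$$

This proves the second assertion. ∎

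### C.4. Completing the Proofs

**Proof of Theorem 1(b).** Use the extended instance if $n_3\ge2$. If $n_3=1$, use the basic instance and note that $r^2\rho^r\le Cr\rho^{2r}$.

Here $N\ge r$. By Hoeffding's inequality for sampling without replacement, $X$ is balanced except with probability $Cpe^{-c\sqrt N}$. In the extended instance, at least $\gamma p/2$ probes are corrupted except with probability $e^{-cp}$. Both probabilities tend to zero, and neither event involves $\lambda$.

On these events, Proposition 2 shows that a minimizer with column space $U$ can exist only if

$$n=3pN\ge c\big(r\rho^{2r}+n_3r^2\rho^r\big).$$

Taking a smaller constant in the theorem finishes the proof. ∎

**Proof of Theorem 2(b).** Use the basic instance. Let $X$ be the seed and put $N=s/(3p)\ge\sqrt r/3$. Apply Hoeffding's inequality to $\Theta$, and then the scalar Chernoff bound to the Bernoulli sampling. The seed is balanced except with probability $Cpe^{-c\sqrt N}=o(1)$.

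By Proposition 2, a seed solution with column space $U$ requires $s\ge cr\rho^{2r}$. The algorithm returns the column space of the seed solution, so the claim follows with a smaller constant. ∎
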